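# Inexact Poisson solves in permuted preconditioning for Neumann boundary control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permuted block triangular preconditioner for Neumann boundary control needs two Poisson solves per application. In this paper we ask how accurate these solves must be. We consider symmetric inner solvers and linear elements on quasi-uniform meshes of a convex polygon, with mesh size $h$ and regularization parameter $\beta$. Over all solvers of relative energy accuracy $\delta\le 1/2$, the least eigenvalue modulus of the preconditioned matrix has the exact order $\min\{1,(\beta^{1/3}+h)/\delta\}$. If $\delta$ is a small multiple of $\beta^{1/3}+h$, or if the solver has a sufficiently small fixed error in $L_2$, then GMRES needs $O(\beta^{-1/5})$ steps up to logarithmic factors. Spectral equivalence alone does not give this rate. For any fixed $\delta$ and $h\le\beta^{1/2}$, we construct a solver and an initial residual for which GMRES stagnates completely for order $\beta^{-1/2}$ steps as $\beta\to0$. A matching upper bound holds up to an additive logarithm.

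## 1 Introduction

Many preconditioners in PDE-constrained optimization consist of a state solve, an adjoint solve and an inexpensive update of the control. Methods of this kind were developed by Battermann and Sachs [2], Haber and Ascher [3], and Biros and Ghattas [4]. In [1], Wang, Zhang and Chen built one for the pure Neumann boundary control problem. They bordered the singular stiffness matrix following Bochev and Lehoucq [5], permuted the block rows of the optimality system, and kept its upper triangular part.

The analysis in [1] assumes exact Poisson solves. Most of the experiments there use three algebraic multigrid (AMG) cycles instead, applied to a stiffness matrix with one pinned node. On fine meshes this is much faster, although it takes more GMRES steps. For small $\beta$ the preconditioned matrix has large norm and is not normal, so the effect of a small inner error is unclear. How accurate must the two solves be, and in which norm?

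The contribution of this paper is an answer in terms of the length
$$\ell=\beta^{1/3}+h .$$
Let the stiffness matrix $K$ be replaced, in the preconditioner only, by a symmetric $\widetilde K$ with $(1-\delta)K\le\widetilde K\le(1+\delta)K$ and $\delta\le1/2$. Let $\epsilon\in(0,1)$ be the GMRES tolerance and put $L=\log(1/(\epsilon\beta h))$. For linear elements on quasi-uniform meshes of a convex polygon, we prove the following.

1. The least eigenvalue modulus that such a $\widetilde K$ can produce has the exact order $\min\{1,\ell/\delta\}$ (Proposition 4-2).
2. Suppose that $\delta\le c\ell$, or that the inner error in $L_2$ is below a fixed constant. Then the eigenvalues away from 1 are real and relatively close to those for exact solves. Moreover, GMRES needs at most $C(\beta^{-1/5}L^{2/5}+L)$ steps (Propositions 4-1 and 4-3).
3. For every $\delta\le1/2$, GMRES needs at most $C(\beta^{-1/2}+L)$ steps (Proposition 4-4). For some $\widetilde K$ and some initial residual, it makes no progress during the first $\lfloor c\delta^4/(\beta^{1/2}+h)\rfloor$ steps (Proposition 4-7).

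The upper bounds on the number of steps in terms of $\delta$ also cover the pinned implementation of [1]. The solvers in the lower bounds are constructed for the purpose and depend on $\beta$ and $h$. They show what spectral equivalence can guarantee, and are not models of a particular AMG code.

The rest of the paper is arranged as follows. Section 2 describes the problem, the inner solvers and earlier work. Section 3 reduces the eigenvalue problem to the boundary. Section 4 proves the main results. Section 5 compares them with the experiments of [1], and Section 6 concludes.

## 2 Problem formulation

Let $\Omega\subset\mathbb R^2$ be a convex polygon with boundary $\Gamma$, and let $0<\beta\le1$. The control problem is
$$\min_{y,u}\ \tfrac12\|y-y_d\|_0^2+\tfrac\beta2\|u\|_\Gamma^2,\qquad -\Delta y=f\ \text{ in }\Omega,\qquad \partial_ny=u\ \text{ on }\Gamma .$$
The subscripts $0$ and $\Gamma$ refer to $L_2(\Omega)$ and $L_2(\Gamma)$.

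### 2.1 Discretization

Let $V^h$ be the space of continuous linear elements on a shape-regular, quasi-uniform triangulation. Let $\gamma$ be the trace map and $W^h=\gamma V^h$. The dimensions of these spaces are $n\asymp h^{-2}$ and $m_B\asymp h^{-1}$. We identify functions with their nodal vectors.

Constants $c,C>0$ depend only on $\Omega$ and the mesh constants unless stated otherwise. We assume $h\le h_0$ for a sufficiently small constant $h_0$.

Let $K$, $M$, $M_b$ and $N_b$ be the stiffness, mass, boundary mass and coupling matrices, so that $N_b^T=M_b\gamma$. Put $\omega=M\mathbf 1$. The extended matrix of [1] and its preconditioner are
$$
\mathcal A=\begin{pmatrix}K_e&-N_{be}&0\\ Z_e^T&M_{be}&-N_{be}^T\\ M_e&Z_e&K_e\end{pmatrix},\qquad
\mathcal P(\widetilde K)=\begin{pmatrix}\widetilde K_e&-N_{be}&0\\ 0&M_{be}&-N_{be}^T\\ 0&0&\widetilde K_e\end{pmatrix},
$$
where $M_e=\operatorname{diag}(M,0)$, $M_{be}=\operatorname{diag}(\beta M_b,|\Omega|)$, $N_{be}=\operatorname{diag}(N_b,0)$ and
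$$
K_e=\begin{pmatrix}K&\omega\\ \omega^T&0\end{pmatrix},\qquad
\widetilde K_e=\begin{pmatrix}\widetilde K&\omega\\ \omega^T&0\end{pmatrix},\qquad
Z_e=\begin{pmatrix}0&\omega\\0&0\end{pmatrix}.
$$
The unknowns are $(y,\lambda\,|\,u,\chi\,|\,p,\pi)$, where $\lambda,\chi,\pi$ are scalars. Exact solves correspond to $\widetilde K=K$. We take $\mathcal A$ as given. Its multiplier $\lambda$ absorbs any violation of the Neumann compatibility condition, which plays no role below.

GMRES means the unrestarted method in exact arithmetic and the Euclidean norm, with left or right preconditioning. We call a number *moderate* if its modulus is at most $C(\beta h)^{-C}$. A matrix is moderate if its Euclidean norm is.

### 2.2 Inexact solves

Let $V=\{v\in V^h:\int_\Omega v=0\}$, with the energy inner product $\langle v,w\rangle=\int_\Omega\nabla v\cdot\nabla\bar w$ and norm $\|\cdot\|$. Spaces are complexified when needed.

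An *inner solver* is a real symmetric matrix $\widetilde K$ with $\widetilde K\mathbf 1=0$. The formula
$$\langle \mathsf Dv,w\rangle=w^*(\widetilde K-K)v,\qquad v,w\in V,$$
is a bijection between inner solvers and real self-adjoint operators $\mathsf D$ on $V$. The solver has *accuracy* $\delta$ if $\|\mathsf D\|\le\delta$. We always take $0<\delta\le1/2$.

We also use the norm $\|v\|_\ell=\|v\|_0+\ell\|v\|$, and write $\eta=\|\mathsf D\|_\ell$ for the operator norm it induces. We have
$$\|\mathsf D\|\le\eta\le\min\{C\delta/\ell,\ \|\mathsf D\|_0\}.\tag{2.1}$$
The bound $C\delta/\ell$ follows from Poincaré's inequality. The other two inequalities hold because $\|\mathsf D\|$ is the spectral radius of $\mathsf D$.

For example, take $r$ steps from zero of a stationary iteration with self-adjoint error propagator $E$. This gives $\mathsf D=E^r(I-E^r)^{-1}$. If $E$ is a uniform contraction in energy, then $O(1+\log(1/\ell))$ steps make $\eta$ smaller than a prescribed constant. If it is a uniform contraction in $L_2$, then $O(1)$ steps suffice. Classical W-cycle theory gives estimates of the second kind [16].

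In [1, Section 5], the last row and column of $K$ are replaced by those of the identity, giving a matrix $\widehat K$. We call a real symmetric $K'$ a *pinned solver of accuracy* $\delta$ if $(1-\delta)\widehat K\le K'\le(1+\delta)\widehat K$.

The forms of $\widehat K$ and $K$ agree on $V'=\{v\in V:v_n=0\}$. Hence $K'-K$ defines a self-adjoint operator of norm at most $\delta$ on $V'$. Extend it by zero on the orthogonal complement in $V$. This gives an *associated* inner solver $\widetilde K$ of accuracy $\delta$. The form of $K'-\widetilde K$ vanishes on a subspace of codimension two in $\mathbb R^n$, so its rank is at most four. Therefore
$$\mathcal P(K')=\mathcal P(\widetilde K)+U_1U_2^T,\tag{2.2}$$
where $U_1,U_2$ are real, moderate, and have eight columns. The matrix $\mathcal P(K')$ is invertible because $K'$ is positive definite.

### 2.3 Previous work

For exact solves, [1] states that the eigenvalues other than 1 lie in $[1+ch^3/\beta,\ 1+C/(\beta h)]$. No estimate for inexact solves is given there.

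In [6], Braess and Peisker showed that spectral equivalence need not survive the squaring of a matrix, and that a contraction property can restore it. Rees, Dollar and Wathen [7] used this in optimal control. Our distinction between energy and $L_2$ accuracy is in the same spirit, but the loss found here depends on $\beta$.

Eigenvalue bounds for inexact constraint and block triangular preconditioners were given by Sesana and Simoncini [8] and by Liang and Huang [9]. Schiela, Stöcklein and Weiser [10] designed an outer iteration that accommodates inexact PDE solves. In [11], Bonazzoli, Haddar and Vu obtained sufficient step sizes for one-shot methods, using a reduction to the control similar to our Lemma 3-3. We know of no earlier result giving a necessary and sufficient inner accuracy in terms of $\beta$ and $h$ for this problem, or the worst-case cost of a fixed accuracy.

Our first GMRES bound uses the classical combination of Chebyshev polynomials with factors that remove outliers; see [12], and [13] for power-law spectra. For complex-analytic treatments of perturbed Krylov methods, see Nevanlinna [14]. The second bound uses Blechta's form [15, Lemma 4.3] of an inequality of Moret. It states that, for an invertible operator $T$ on a Hilbert space, the GMRES residuals in the norm of that space satisfy
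$$\|r_k\|\le\|r_0\|\prod_{j=1}^k\sigma_j(I-T^{-1}),\tag{2.3}$$
where $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. The variational argument in Lemma 4-6 goes back to Zenger [17].

## 3 Reduced system

Define $\mathsf M:V\to V$ and $S:W^h\to V$ by
$$\langle\mathsf Mv,w\rangle=(v,w)_0,\qquad\langle Su,w\rangle=(u,w)_\Gamma\qquad(w\in V),$$
and put $\mathsf G=S\gamma$. Both $\mathsf M$ and $\mathsf G$ are self-adjoint and nonnegative on $V$. Their eigenvalues $\lambda_j$ are listed in decreasing order. Let $s_1\ge s_2\ge\cdots$ be the singular values of $S$ from $L_2(\Gamma)$ to $L_2(\Omega)$. Finally, put
$$\|u\|_H^2=\|Su\|_0^2+\beta\|u\|_\Gamma^2,\qquad \Theta=\max_{u\ne0}\frac{\|Su\|}{\|u\|_H}.$$

### 3.1 Finite element estimates

We use the standard interpolation, inverse, trace and Galerkin estimates [18], together with $H^2$ regularity on convex polygons [19].

**Lemma 3-1.** *There is a constant $c_0\in(0,1]$ such that:*

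*(a) $\lambda_j(\mathsf M)\le C/j$ and $\lambda_j(\mathsf G)\le C/j$ for all $j$, and $\lambda_j(\mathsf G)\ge c/j$ for $j\le c_0/h$;*

*(b) $s_j\le Cj^{-3/2}$ for all $j$;*

*(c) $\Theta\le C/\ell$, and $\Theta\ge c/\ell$ if $\ell\le c_0$.*

*Proof.* (a) The bound for $\mathsf M$ follows from the min–max principle and Weyl's law for the Neumann Laplacian.

The trace of $v\in V$ has $H^{1/2}$ norm at most $C\|v\|$ on each side of $\Omega$. Projection onto piecewise constants on $O(j)$ intervals thus has error at most $Cj^{-1/2}\|v\|$. This gives the upper bound for $\mathsf G$.

For the lower bound, take $j+1$ well separated cone functions of height 1 and radius $c/j$, centered on one side. If $jh\le c_0$, their interpolants have disjoint supports, energy at most $C$, and squared boundary norm at least $c/j$. Their span meets $V$ in dimension at least $j$.

(b) The $L_2$ adjoint of $S$ is $\gamma\mathsf M$. For $v\in V$, the function $\mathsf Mv$ is the Galerkin approximation of the mean-free solution of $-\Delta p=v$, $\partial_np=0$. The $L_2$ and $H^1$ error estimates and the multiplicative trace inequality give
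$$\|p-\mathsf Mv\|_\Gamma\le Ch^{3/2}\|v\|_0 .$$
On each side, the trace of $p$ has $H^{3/2}$ norm at most $C\|v\|_0$. Piecewise linear approximation on $O(j)$ intervals then gives $s_j\le C(j^{-3/2}+h^{3/2})$. Since $j\le m_B\le C/h$, the claim follows.

(c) For $y=Su$ we have
$$\|y\|^2=(u,y)_\Gamma\le C\|u\|_\Gamma\|y\|_0^{1/2}\|y\|^{1/2}.$$
Hence $\|y\|^3\le C\beta^{-1}\|u\|_H^3$. The inverse inequality gives $\|y\|\le Ch^{-1}\|u\|_H$. Together these prove the upper bound.

Now let $\ell\le c_0$ and $j=\lfloor c_0/\ell\rfloor$. The nonzero $\lambda_i(\mathsf G)$ are the squared singular values of $S$ from $L_2(\Gamma)$ to the energy norm. By (a), $\|Su\|^2\ge c\ell\|u\|_\Gamma^2$ on a subspace of dimension $j$. This subspace contains some $u\neq0$ with $\|Su\|_0\le s_j\|u\|_\Gamma$. By (b), this $u$ satisfies $\|u\|_H^2\le C\ell^3\|u\|_\Gamma^2$. ∎

Let $I_h$ denote nodal interpolation.

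**Lemma 3-2.** *For $1\le j\le1/h$ there is a space $\Phi_j\subset C_c^\infty(\Omega)$ of dimension at least $50j$, spanned by real functions, with the following property. For $0\ne\phi\in\Phi_j$, the functions $v=I_h\phi$ and $m=I_h(-\Delta\phi)$ lie in $V$ and vanish on $\Gamma$. Moreover $v\ne0$ and*
$$\|m\|\le Cj\|v\|,\qquad\|m\|_0\le C\sqrt j\,\|v\|,\qquad\|\mathsf Mm-v\|\le Ch\sqrt j\,\|v\|.$$

*Proof.* Put rescaled copies of a fixed bump function on $52j$ disjoint squares of side $c/\sqrt j$. Let $\Phi_j$ be the subspace of their span on which $\int v=\int m=0$.

By scaling, $|\phi|_{H^k}\le Cj^{(k-1)/2}|\phi|_{H^1}$ for $k=2,3,4$. Hence
$$|v-\phi|_{H^1}\le Ch\sqrt j\,|\phi|_{H^1},\qquad
\|m+\Delta\phi\|_0+h|m+\Delta\phi|_{H^1}\le Ch^2j^{3/2}|\phi|_{H^1}.$$
Since $h\sqrt j\le\sqrt{h_0}$, we have $\|v\|\asymp|\phi|_{H^1}$, and the first two estimates follow. The third follows from $hj\le1$ and the identity
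$$\langle\mathsf Mm-v,w\rangle=(m+\Delta\phi,w)_0+\langle\phi-v,w\rangle .\qquad∎$$

### 3.2 An eigenvalue problem on the boundary

Fix an inner solver. Write $\mathcal P=\mathcal P(\widetilde K)$, $T=\mathcal P^{-1}\mathcal A$ and $\mathcal L(z)=\mathcal A-z\mathcal P$. For $z\ne1$ put $\nu=z-1$ and $\kappa=z/\nu$. Whenever $F=(I+\kappa\mathsf D)^{-1}$ exists, define on $W^h$ the operator
$$\mathcal H(z)=\gamma F\mathsf MFS-\nu\beta I .$$

**Lemma 3-3.** *The kernels of $\mathcal L(z)$ and $\mathcal H(z)$ have the same dimension. If $z$ is moderate, $|\nu|\ge1/2$ and $\|F\|\le2$, then $\|\mathcal L(z)^{-1}\|_2$ is at most a moderate multiple of $1+\|\mathcal H(z)^{-1}\|_\Gamma$.*

*Proof.* For $f\in\mathbb C^n$, define $Jf\in V$ by $\langle Jf,v\rangle=v^*f$ for $v\in V$. Then $JN_b=S$, $J\omega=0$, and $JM=\mathsf M$ on $V$. We have
$$
\mathcal L(z)=\begin{pmatrix}-\nu B&\nu N_{be}&0\\ Z_e^T&-\nu M_{be}&\nu N_{be}^T\\ M_e&Z_e&-\nu B\end{pmatrix},\qquad
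B=\begin{pmatrix}K+\kappa(\widetilde K-K)&\omega\\ \omega^T&0\end{pmatrix}.
$$
Testing with $V$ and with $\mathbf 1$ shows that
$$B^{-1}=\begin{pmatrix}FJ&\mathbf 1/|\Omega|\\ \mathbf 1^T/|\Omega|&0\end{pmatrix}.$$
Eliminating the first and third block unknowns leaves the Schur complement
$$Z_e^TB^{-1}N_{be}+N_{be}^TB^{-1}Z_e+N_{be}^TB^{-1}M_eB^{-1}N_{be}-\nu M_{be}.$$
The first two terms vanish because $\omega^TFJ=0$ and $J\omega=0$. The remainder is $\operatorname{diag}(M_b\mathcal H(z),-\nu|\Omega|)$. Under the stated conditions, every other factor in the elimination is moderate. ∎

Taking $z=0$ shows that $\mathcal A^{-1}$ is moderate. Taking $\mathsf D=0$ shows that, with exact solves, the eigenvalues other than 1 are
$$\mu_j^0=1+s_j^2/\beta .$$

Now let $\|u\|_H=1$ and $b=\beta\|u\|_\Gamma^2\in(0,1]$. Then
$$(\mathcal H(z)u,u)_\Gamma=1-zb+\varphi(\kappa),\tag{3.1}$$
where
$$\varphi(\kappa)=\big((I+\kappa\mathsf D)^{-1}Su,\ (I+\bar\kappa\mathsf D)^{-1}Su\big)_0-\|Su\|_0^2 .$$
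The function $\varphi$ is analytic in $\kappa$ and real for real $\kappa$. By Lemma 3-1(c), $\|Su\|_\ell\le C$. A Neumann series in the norm $\|\cdot\|_\ell$ therefore gives
$$|\varphi(\kappa)|\le C\eta|\kappa|\qquad\text{if }\eta|\kappa|\le1/2.\tag{3.2}$$

## 4 Preconditioning with inexact solves

### 4.1 Spectral analysis below the threshold

Assume $\eta\le\eta_0$ for a small constant $\eta_0\le1/8$. By (3.2) and Cauchy's estimate, $|\varphi'|\le\varsigma:=C\eta$ on $|\kappa|\le3$. We choose $\eta_0$ so that $\varsigma\le1/24$.

Let $|z-1|\ge1/2$. Then $|\kappa|\le3$ and $|\nu|^{-2}\le6/|z|$, so
$$|\varphi|\le3\varsigma\le\frac18,\qquad
|\operatorname{Im}\varphi|\le\varsigma|\operatorname{Im}\kappa|=\frac{\varsigma|\operatorname{Im}z|}{|\nu|^2}\le\frac{|\operatorname{Im}z|}{4|z|}.$$
Suppose that the expression (3.1) has modulus at most $1/8$. Then $|1-zb|\le1/4$, which forces $\operatorname{Re}z\ge3/4$ and $b\ge3/(4|z|)$. The imaginary part of (3.1) then has modulus at least $|\operatorname{Im}z|/(2|z|)$. In all cases we obtain
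$$|(\mathcal H(z)u,u)_\Gamma|\ge\begin{cases}1/8,&\operatorname{Re}z<3/4,\\ |\operatorname{Im}z|/(8|z|),&\operatorname{Re}z\ge3/4.\end{cases}\tag{4.1}$$
So every eigenvalue with $|z-1|\ge1/2$ is real and at least $3/2$.

For real $z\ge3/2$, the operator $\mathcal H(z)$ is self-adjoint and analytic in $z$. At a normalized null vector, the derivative of (3.1) with respect to $z$ is
$$-b-\varphi'(\kappa)/\nu^2\le-1/(2z)<0 .$$
Thus the eigenvalue branches of $\mathcal H(z)$ can cross zero only downwards. All of them are negative for large $z$. Hence, for $x\ge3/2$, the number of eigenvalues of $T$ above $x$, counted with geometric multiplicity, equals the number of positive eigenvalues of $\mathcal H(x)$.

At $z=x$, the expression (3.1) lies between $1-3\varsigma-xb$ and $1+3\varsigma-xb$. Also, $1/b$ is the Rayleigh quotient whose min–max values are the $\mu_j^0$. The number just considered therefore lies between
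$$\#\{j:(1-3\varsigma)\mu_j^0>x\}\quad\text{and}\quad\#\{j:(1+3\varsigma)\mu_j^0>x\}.$$
This proves the following.

**Proposition 4-1.** *If $\eta\le\eta_0$, every eigenvalue of $T$ lies in the disc $|z-1|<1/2$ or in $[3/2,\infty)$. The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ above $3/2$, repeated according to geometric multiplicity, satisfy*
$$|\mu_j-\mu_j^0|\le C\eta\,\mu_j^0 .$$
*By (2.1), the hypothesis holds if $\delta\le c\ell$, and also if $\|\mathsf D\|_0\le\eta_0$.*

### 4.2 Sharpness of the threshold

We now determine how close to zero an eigenvalue can be for a given $\delta\le1/2$.

*Lower bound.* Let $|z|\le c\min\{1,\ell/\delta\}$ with $c$ small. Then $|\kappa|\le2|z|$. By (2.1) and (3.2), the expression (3.1) differs from 1 by less than 1 for every normalized $u$. So $z$ is not an eigenvalue.

*Upper bound.* The number 1 is always an eigenvalue, because $\mathcal A-\mathcal P$ annihilates vectors whose only nonzero component is $u$. It remains to treat large $\delta/\ell$. In that case $\ell\le c_0$, and so $\Theta\ge c/\ell$.

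Let $g$ be a real unit vector in the direction of $Su$, where $u$ attains the maximum defining $\Theta$. Let $v$ be a real unit vector from Lemma 3-2 with $j=1$. Since $\gamma v=0$, it is orthogonal in energy to $\operatorname{ran}S$.

Lemma 3-2 and the inverse inequality give $|\langle v,w\rangle|\le C\|w\|_0$ for $w\in V$. Taking $w=v-Su'$ with arbitrary $u'$, we get
$$\operatorname{dist}_{L_2}(v,\operatorname{ran}S)\ge c.\tag{4.2}$$

Choose $\mathsf D=\delta(\langle\cdot,g\rangle v+\langle\cdot,v\rangle g)$, which has norm $\delta$. For $y\in\operatorname{ran}S$,
$$Fy=y+\langle y,g\rangle\frac{\kappa^2\delta^2g-\kappa\delta v}{1-\kappa^2\delta^2}.$$

Use real orthonormal coordinates in $(W^h,\|\cdot\|_H)$ and $(V,\|\cdot\|_0)$. Then $S$ has a matrix $X$ with $\|X\|_2\le1$. The form $\beta(\cdot,\cdot)_\Gamma$ has the matrix $Y=I-X^TX$. The functional $u\mapsto\langle Su,g\rangle$ is $\Theta x^T$, where $|x|=1$. Consequently $FS$ has the matrix $X+ex^T$, where
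$$e=\Theta\,\frac{\kappa^2\delta^2g-\kappa\delta v}{1-\kappa^2\delta^2}.$$
The form of $\mathcal H(z)$ has the matrix
$$I-zY+x(X^Te)^T+(X^Te)x^T+(e^Te)\,xx^T .$$
Put $R=(I-zY)^{-1}$. By the determinant formula for a rank-two update, this matrix is singular exactly when
$$(1+x^TRX^Te)^2+(x^TRx)\,(e^Te-e^TXRX^Te)=0.\tag{4.3}$$

Set $z=\zeta/(\delta\Theta)$. For bounded $\zeta$ we have $R=I+O(|z|)$ and $e=\zeta v+O(|z|)$. The left side of (4.3) is therefore
$$(1+b_0\zeta)^2+d^2\zeta^2+O\big(1/(\delta\Theta)\big),\qquad b_0=x^TX^Tv,\quad d^2=|v|^2-|X^Tv|^2 .$$
Since $\|X\|_2\le1$, the number $d$ is at least the distance in (4.2). Thus $d\ge c$.

The quadratic factors as $(1+(b_0+\mathrm id)\zeta)(1+(b_0-\mathrm id)\zeta)$. Its zeros lie in $|\zeta|\le1/d$, and its modulus is at least 1 on $|\zeta|=2/d$. For large $\delta\Theta$, Rouché's theorem gives an eigenvalue with $|z|\le2/(d\delta\Theta)\le C\ell/\delta$. We have proved the following.

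**Proposition 4-2.** *For $0<\delta\le1/2$,*
$$c\min\{1,\ell/\delta\}\ \le\ \inf_{\|\mathsf D\|\le\delta}\ \min_{\mu\in\operatorname{spec}T}|\mu|\ \le\ C\min\{1,\ell/\delta\}.$$
*In particular, the spectra for all solvers of accuracy $\delta$ stay uniformly away from zero if and only if $\delta=O(\beta^{1/3}+h)$.*

### 4.3 Convergence of the GMRES method

Let $\mathcal P'$ be the preconditioner actually used, built from an inner solver or a pinned solver. Write $\mathcal P'=\mathcal P+U_1U_2^T$ as in (2.2), with $U_1=U_2=0$ in the first case. Put $T'=\mathcal P'^{-1}\mathcal A$.

The right-preconditioned matrix is $\mathcal AT'\mathcal A^{-1}$, and $\mathcal A^{\pm1}$ are moderate. The estimates below absorb moderate factors, so it suffices to treat $T'$.

**Below the threshold.** Assume that the inner solver, or the associated one, satisfies $\eta\le\eta_0$. Let $z$ be moderate with $|z-1|\ge1/2$. By (4.1) and Lemma 3-3,
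$$\mathcal L(z)^{-1}\text{ is moderate if }\operatorname{Re}z<\tfrac34,\qquad(\operatorname{Im}z)\,\mathcal L(z)^{-1}\text{ is moderate otherwise}.\tag{4.4}$$
In particular, the poles of $\mathcal L^{-1}$ above $3/2$ are simple.

Define the rational functions
$$f(z)=\det\big(I_8-zU_2^T\mathcal L(z)^{-1}U_1\big),\qquad \mathcal R(z)=f(z)(z-T')^{-1}.$$
Then $f(0)=1$, and $f$ is bounded at infinity. The Woodbury formula gives
$$\mathcal R=-\Big(f\mathcal L^{-1}+z\mathcal L^{-1}U_1\operatorname{adj}\big(I_8-zU_2^T\mathcal L^{-1}U_1\big)U_2^T\mathcal L^{-1}\Big)\mathcal P'.$$
So $f$ and $\mathcal R$ have poles only at eigenvalues of $T$. For moderate $z$, both are bounded by a moderate multiple of $(1+\|\mathcal L^{-1}\|_2)^9$.

Let $j=\lceil(L^2/\beta)^{1/5}\rceil$ and $\Lambda=C(1+j^{-3}/\beta)\ge2$. By Proposition 4-1 and Lemma 3-1(b), we can choose $C$ so that at most $j$ distinct eigenvalues of $T$ exceed $\Lambda$.

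Let $\mathcal E$ be the ellipse $|z-1|+|z-\Lambda|=\Lambda$. Its vertices are $1/2$ and $x_0=\Lambda+1/2$, and it encloses the disc $|z-1|<1/2$. Its semi-axes are $\Lambda/2$ and $\frac12\sqrt{2\Lambda-1}$. The usual parametrization shows that
$$|z-x_0|\le2\Lambda|\operatorname{Im}z|\qquad\text{for }z\in\mathcal E,\ \operatorname{Re}z\ge3/4 .\tag{4.5}$$

Let $\mathcal X$ consist of $x_0$ and the distinct eigenvalues of $T$ above $x_0$. Let $t_k$ be the Chebyshev polynomial of degree $k$ for $[1,\Lambda]$, normalized by $t_k(0)=1$. Put
$$\psi_0(z)=t_k(z)\prod_{x\in\mathcal X}(1-z/x)^9 .$$
On $\mathcal E$ we have $|t_k|\le2e^{-ck/\sqrt\Lambda}$ and $|1-z/x|\le1$ for all $x\in\mathcal X$.

The functions $\psi_0f$ and $\psi_0\mathcal R$ have no finite poles on or outside $\mathcal E$. By (4.4) and (4.5), they are bounded on $\mathcal E$ by a moderate multiple of $e^{-ck/\sqrt\Lambda}$.

Write $\psi_0f=\psi+\rho$, where $\psi$ is a real polynomial and $\rho$ is rational with $\rho(\infty)=0$. Then $\deg\psi\le k+9(j+1)$, and
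$$\psi(0)=1+\frac1{2\pi\mathrm i}\oint_{\mathcal E}\frac{\psi_0f}{z}\,dz,\qquad
\psi(T')=\frac1{2\pi\mathrm i}\oint_{\mathcal E}\psi_0\mathcal R\,dz .$$
The first identity is Cauchy's formula for $\rho$ in the exterior of $\mathcal E$. For the second, move the contour to a large circle. There $\rho(z)(z-T')^{-1}=O(z^{-2})$ contributes nothing.

For $k=\lceil C\sqrt\Lambda\,L\rceil$ we obtain $\|\psi(T')\|_2\le\epsilon|\psi(0)|$. By the choice of $j$, we have $\deg\psi\le C(\beta^{-1/5}L^{2/5}+L)$. This proves the following.

**Proposition 4-3.** *Suppose that the preconditioner uses an inner solver with $\eta\le\eta_0$, or a pinned solver of accuracy $\delta\le c\ell$. Then GMRES reduces every initial residual by the factor $\epsilon$ within $C(\beta^{-1/5}L^{2/5}+L)$ steps.*

**Arbitrary accuracy $\delta\le1/2$.** Let $y^\circ,p^\circ$ be the mean-free parts of $y,p$. We use the coordinates
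$$\big(y^\circ,\ \beta^{-1/2}p^\circ,\ u-\beta^{-1}\gamma p^\circ,\ \omega^Ty,\ \omega^Tp,\ \lambda,\ \chi,\ \pi\big)\in V\times V\times W^h\times\mathbb C^5 .$$
We give $V$ the energy norm and $W^h$ the $L_2(\Gamma)$ norm. The resulting Hilbert norm is equivalent to the Euclidean norm up to moderate factors.

Let $x$ be a vector whose five scalar coordinates vanish, and let
$$x'=(I-T^{-1})x=\mathcal A^{-1}(\mathcal A-\mathcal P)x .$$
The block equations give $y',p'\in V$, $\chi'=0$ and $u'=\beta^{-1}\gamma p'$. They also give
$$y'-\beta^{-1}\mathsf Gp'=-\mathsf Dy,\qquad\mathsf My'+p'=\mathsf My-\mathsf Dp .$$
Hence $I-T'^{-1}$ differs from $A_1^{-1}A_2\oplus0$ by an operator of rank at most $5+2+8=15$, where
$$A_1=I+\beta^{-1/2}\begin{pmatrix}0&-\mathsf G\\ \mathsf M&0\end{pmatrix},\qquad
A_2=\begin{pmatrix}-\mathsf D&0\\ \beta^{-1/2}\mathsf M&-\mathsf D\end{pmatrix}.$$
The three contributions to the rank come from the five scalar inputs, the outputs $\lambda',\pi'$, and (2.2).

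We can write $A_1=I+Q_1Q_2$ with
$$Q_1=\beta^{-1/4}\begin{pmatrix}\mathsf G^{1/2}&0\\0&\mathsf M^{1/2}\end{pmatrix},\qquad
Q_2=\beta^{-1/4}\begin{pmatrix}0&-\mathsf G^{1/2}\\ \mathsf M^{1/2}&0\end{pmatrix}.$$
Then $A_1^{-1}=I-Q_1(I+Q_2Q_1)^{-1}Q_2$. The operator $Q_2Q_1$ is skew-adjoint, so $\|(I+Q_2Q_1)^{-1}\|\le1$. Lemma 3-1(a) and the usual singular value inequalities now give
$$\sigma_j(A_1^{-1})\le1+\frac C{j\sqrt\beta},\qquad
\sigma_j(A_2)\le\frac12+\frac C{j\sqrt\beta},\qquad
\sigma_j(A_1^{-1}A_2)\le\frac12\Big(1+\frac C{j\sqrt\beta}\Big)^2 .$$

The first 15 singular values of $I-T'^{-1}=I-\mathcal A^{-1}\mathcal P'$ are moderate. We apply (2.3) in the new norm, use $\log(1+t)\le\sqrt t$, and return to the Euclidean norm. The relative residual after $k+15$ steps is then at most a moderate multiple of
$$2^{-k}\exp\big(C\beta^{-1/4}\sqrt k\big).$$
This proves the following.

**Proposition 4-4.** *For every inner or pinned solver of accuracy $\delta\le1/2$, GMRES reduces every initial residual by the factor $\epsilon$ within $C(\beta^{-1/2}+L)$ steps.*

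### 4.4 Stagnation at fixed accuracy

We now show that the exponent $1/2$ is attained. The main step is to create prescribed complex eigenvalues by a small symmetric error. This error couples oscillatory boundary functions to smooth interior functions.

**Lemma 4-5.** *Let $\mathcal Z\subset\mathbb C\setminus\{0,1\}$ be compact and let $a>0$. There is $c>0$, depending also on $\mathcal Z$ and $a$, with the following property. Suppose that $\mu_1,\dots,\mu_N\in\mathcal Z$ and*
$$\operatorname{Im}\mu_j\ge a\sqrt{j/N},\qquad N\le\frac{c\,\delta^4}{\sqrt\beta+h}.$$
*Then there is an inner solver of accuracy $\delta$ for which every $\mu_j$ is an eigenvalue of $T$.*

*Proof.* Let $\theta=c_1\delta$, where the small constant $c_1$ is fixed in Step 4. The constants $C$ below may depend on $\mathcal Z$ and $a$, but not on $\theta$. Put $N'=\lceil\theta^{-4}N\rceil\ge48N$. If $c$ is small in terms of $c_1$, then
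$$N'\le\beta^{-1/2},\qquad2N'\le c_0/h .$$

Let $V_+$ be the orthogonal complement of the $N'$ leading eigenvectors of $\mathsf M$. By Lemma 3-1(a), unit vectors $x\in V_+$ satisfy $\|\mathsf Mx\|+\|x\|_0^2\le C/N'$.

We treat $j=1,\dots,N$ in turn. Put
$$\nu=\mu_j-1,\qquad\kappa=\mu_j/\nu,\qquad t=\sqrt{j/N},\qquad P=\theta^2t/j .$$
Then $|\nu|\asymp|\kappa|\asymp1$, $|\operatorname{Im}\kappa|\ge t/C$ and $1/N'\le\theta^2tP$.

*Step 1: auxiliary vectors.* We make three choices.

- Choose $\phi\in\Phi_j$, with $v$ and $m$ as in Lemma 3-2, scaled so that $\|v\|=P$.
- Choose $q$ in the span of the $2N'$ leading eigenvectors of $\mathsf G$, so that $g=\mathsf Gq/(\nu\beta)$ is a unit vector in $V_+$.
- Choose a unit vector $w\in V_+$ with $\gamma w=0$ and $w\perp v$.

Let $W_j=\operatorname{span}\{v,m,\mathsf Mm,q,g,\mathsf Mg,w,\mathsf Mw\}$. We also require that
$$W_j\perp\overline{W_j},\qquad W_j\perp W_i+\overline{W_i}\quad(i<j).\tag{4.6}$$

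Apart from the normalizations, all these requirements are homogeneous linear or quadratic equations over $\mathbb C$. When the choices are made in the order above, the counts are as follows.

| Unknown | Dimension available | Number of equations, at most |
|---|---|---|
| $\phi$ | at least $50j$ | $48(j-1)+6$ |
| $q$ | $2N'$ | $N'+48(j-1)+15$ |
| $w$ | $n-1\ge ch^{-2}$ | $m_B+N'+32j\le C/h$ |

In each case there are fewer homogeneous equations than unknowns. So a nonzero complex solution exists, and it can be normalized.

By Lemma 3-1(a), $\|q\|\le C\beta N'\le C/N'$. Using Lemma 3-2 and $hN\le\theta^4$, we obtain
$$\|m\|\le C\theta^2,\qquad\|\mathsf Mm-v\|\le C\theta^2P,$$
$$\|q\|+\|\mathsf Mg\|+\|\mathsf Mw\|+\|m\|_0^2+\|g\|_0^2+\|w\|_0^2\le C\theta^2tP .$$
Also, $g$ is orthogonal to $v$, $m$ and $w$, since these vanish on $\Gamma$.

*Step 2: the state.* Let $y$ be the orthogonal projection of $g$ onto the line spanned by $g+m+\theta w$. Then $y=(1+O(\theta^2))(g+m+\theta w)$. It follows that
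$$\|y-g\|\le C\theta,\qquad\|\mathsf My-v\|\le C\theta^2P,\qquad\|y\|_0^2\le C\theta^2tP,$$
$$|\langle y,w\rangle|\ge\theta/2,\qquad|\langle y,v\rangle|+|\langle y,q\rangle|\le C\theta^2P .$$

*Step 3: the adjoint.* Define
$$\tau=\frac{\kappa\|y\|_0^2-\bar\kappa\langle g,q\rangle}{\kappa-\bar\kappa}.$$
The estimates above give $|\tau|\le C\theta^2P$. For real $s\in[-1,1]$, let
$$p=q+(1+\mathrm i\kappa s)v+\xi(s)w,$$
where $\xi(s)$ is determined by $\langle y,p\rangle=\tau$. The function $\xi$ is continuous, and $|\xi(s)|\le C\theta P$. Put
$$y'=(g-y)/\kappa,\qquad p'=(\mathsf My-p)/\kappa=-\mathrm isv+O(\theta P).$$
Then
$$\operatorname{Im}\langle p',p\rangle=\big(-s+O(s^2+\theta)\big)P^2 .$$
By the intermediate value theorem, this vanishes for some $s$ with $|s|\le C\theta$. Fix that $s$.

Now $\langle p',p\rangle$ is real, and $\langle y',y\rangle=0$ by the definition of $y$. Since $\langle g,p\rangle=\langle g,q\rangle$, the definition of $\tau$ gives
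$$\langle y',p\rangle=\frac{\langle g,q\rangle-\tau}{\kappa}=\frac{\|y\|_0^2-\tau}{\bar\kappa}=\langle y,p'\rangle .$$

*Step 4: the solver.* These three relations show that the linear map $D_0$ with $D_0y=y'$ and $D_0p=p'$ is symmetric on $\operatorname{span}\{y,p\}$. The Gram matrix of $y$ and $p/P$ is $I+O(\theta)$, and $\|y'\|+\|p'\|/P\le C\theta$. Hence $\|D_0\|\le C\theta$.

Let $\Pi$ be the orthogonal projection onto this span, and put
$$\mathsf D_j=D_0\Pi+(D_0\Pi)^*-\Pi D_0\Pi .$$
This is a self-adjoint extension of $D_0$ with norm at most $C\theta$. Its range lies in $W_j$.

Let $\mathsf D=\sum_j(\mathsf D_j+\overline{\mathsf D_j})$, which is real and self-adjoint. By (4.6), the summands act on mutually orthogonal spaces. Therefore $\|\mathsf D\|\le C\theta$, which is at most $\delta$ when $c_1$ is small enough.

For each $j$, the vectors constructed above satisfy
$$(I+\kappa\mathsf D)y=g,\qquad(I+\kappa\mathsf D)p=\mathsf My .$$
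The operator $F$ exists because $\kappa$ is not real. Put $u=\gamma p/(\nu\beta)$. Since $\gamma p=\gamma q$, we have $Su=g\ne0$. Finally,
$$\mathcal H(\mu_j)u=\gamma F\mathsf My-\gamma p=0,$$
and Lemma 3-3 completes the proof. ∎

The next lemma needs no information about the conditioning of the eigenvectors.

**Lemma 4-6.** *Let $\mu_1,\dots,\mu_N$ be some of the eigenvalues of a real invertible matrix $T$. Suppose that $\sum_j\operatorname{Re}(\mu_j^i)=0$ for $1\le i\le k$. Then there is a real $r_0\ne0$ for which the GMRES residuals satisfy $r_k=r_0$.*

*Proof.* Choose $w_j\ne0$ with $w_j^TT=\mu_jw_j^T$. Let $r_0$ maximize $\prod_j|w_j^Tr|$ on the real unit sphere. The maximum is positive, and the Lagrange condition reads
$$\sum_j\operatorname{Re}\frac{w_j^Tx}{w_j^Tr_0}=N\,r_0^Tx\qquad\text{for all real }x .$$
Taking $x=T^ir_0$ shows that $r_0$ is orthogonal to $Tr_0,\dots,T^kr_0$. ∎

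It remains to find points that satisfy both lemmas. Equally spaced points on a circle come too close to the real axis, so we use a different set. For $|\vartheta|\le\pi$, let
$$Q_\vartheta(z)=z^3+e^{\mathrm i\vartheta}(3z^2+3z+1),\qquad
\mathcal Z=\{\mu:\ Q_\vartheta(-\mu^2/4)=0\text{ for some }\vartheta\}.$$
The set $\mathcal Z$ is compact and does not contain 0. Every root of $Q_\vartheta$ satisfies
$$(1+1/z)^3=1-e^{-\mathrm i\vartheta}.$$
If $z<0$, the left side is real and less than 1. This forces $\vartheta=0$ and $z=-1$. So $\mathcal Z$ meets the real axis only at $\pm2$, and only for $\vartheta=0$.

As $\vartheta\to0$, the roots satisfy $(z+1)^3\sim-\mathrm i\vartheta$. Each cube root of $-\mathrm i\vartheta$ has imaginary part of modulus at least $|\vartheta|^{1/3}/2$. Moreover $|\operatorname{Im}z|\le C|\operatorname{Im}\mu|$ for $z=-\mu^2/4$. Using compactness for $\vartheta$ away from 0, we find an absolute constant $a>0$ with
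$$|\operatorname{Im}\mu|\ge a|\vartheta|^{1/3}\qquad\text{whenever }Q_\vartheta(-\mu^2/4)=0.\tag{4.7}$$

Given $k\ge1$, take the $2k$ angles with $e^{2k\mathrm i\vartheta}=-1$. The product of the corresponding $Q_\vartheta$ is
$$z^{6k}+(3z^2+3z+1)^{2k}.$$
Substituting $z=-\mu^2/4$ gives a real polynomial of degree $12k$ without real roots. It has no terms of degree strictly between $8k$ and $12k$. By Newton's identities, the power sums of its roots vanish for the orders $1,\dots,4k-1$. Its $N=6k$ roots in the upper half-plane therefore satisfy the moment conditions of Lemma 4-6.

Each angle contributes three of these roots. Order them by increasing $|\vartheta|$. The $j$th root then has $|\vartheta|\ge\pi\lceil j/6\rceil/(2k)\ge j/N$, and (4.7) gives $\operatorname{Im}\mu_j\ge a\sqrt{j/N}$. So Lemma 4-5 applies whenever $6k\le c\delta^4/(\sqrt\beta+h)$.

The left- and right-preconditioned matrices have the same eigenvalues. We have thus proved the following.

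**Proposition 4-7.** *Let $0<\delta\le1/2$, and let $k$ be an integer with $1\le k\le c\delta^4/(\sqrt\beta+h)$. Then there is an inner solver of accuracy $\delta$ such that, for either side of preconditioning, some real initial residual $r_0\ne0$ gives $r_k=r_0$.*

For instance, fix $\delta$ and $\epsilon$, and let $\beta\to0$ with $\beta\le h\le\sqrt\beta$. By Propositions 4-4 and 4-7, the worst-case number of steps over all solvers of accuracy $\delta$ has the exact order $\beta^{-1/2}$. If the solver also satisfies $\|\mathsf D\|_0\le\eta_0$, Proposition 4-3 reduces this to $O(\beta^{-1/5}\log^{2/5}(1/\beta))$.

## 5 Comparison with published numerical results

No new computations are reported here. The table lists the step counts from [1, Example 1] on the finest mesh, for which $h=1/256$. We have added $\ell$, and the contraction factor $\ell^{1/3}$ per cycle at which three cycles reach an accuracy of about $\ell$.

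| $\beta$ | $10^{-2}$ | $10^{-4}$ | $10^{-6}$ | $10^{-8}$ |
|---|---|---|---|---|
| Steps with direct solves | 5 | 12 | 32 | 82 |
| Steps with three pinned AMG cycles | 11 | 21 | 52 | 125 |
| $\ell$ | 0.22 | 0.050 | 0.014 | 0.0061 |
| $\ell^{1/3}$ | 0.60 | 0.37 | 0.24 | 0.18 |

Such contraction factors are realistic for multigrid on the Poisson equation. The ratio of the two step counts does not grow as $\beta$ decreases, which is consistent with Proposition 4-3. The comparison is only indicative, because our constants are not explicit and [1] does not report its contraction factors.

## 6 Conclusion

We have studied the inner accuracy needed by the permuted preconditioner, for symmetric solvers and quasi-uniform linear elements on convex polygons. An energy accuracy of order $\beta^{1/3}+h$ is necessary and sufficient to guarantee that the spectrum stays away from zero. A small multiple of this accuracy, or a small fixed accuracy in $L_2$, gives $O(\beta^{-1/5})$ GMRES steps up to logarithms. A fixed energy accuracy guarantees $O(\beta^{-1/2}+L)$ steps, and the exponent $1/2$ is attained when $h\le\sqrt\beta$. We have not determined the exact worst-case number of steps when $\delta$ tends to zero more slowly than $\beta^{1/3}+h$.
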